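# Controlled Linear Programming in Polynomial Time When Stability Implies Optimality in All Subsystems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Controlled Linear Programming Problem (CLPP), player MAX keeps one constraint for each controlled variable of a monotone linear system and wants the solutions of the remaining system to be as large as possible. Björklund, Svensson, and Vorobyov gave randomized subexponential algorithms for classes in which stable (locally optimal) strategies are optimal. We give a *deterministic polynomial time* algorithm for rational instances, supplied with an admissible strategy, in which stability implies optimality in every subsystem. Subsystems may omit constraints of either player. The coefficients are arbitrary nonnegative rationals, the constants may have either sign, and values may be infinite.

The result follows from a bound for individual instances. If each player has *some* improvement sequence of length at most $\ell$ leading to the optimal values, then these values can be computed in time polynomial in the input length and the given bound $\ell$. The sequences need not be known.

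Our tool is an extension of OpenAI's extremal-prices search. That search locates certificates which slide along a known direction. We show that the direction may be unknown too. All our bounds are weakly polynomial.

## Contents

1. Introduction
2. The Controlled Linear Programming Problem
3. Optimal Counterstrategies and Short Improvement Sequences
4. Balancing a Market
5. Search with Unknown Slopes
6. Separating Ascents from Descents
7. Polynomial Time Solvability
8. Conclusions

## 1 Introduction

Iterative improvement solves a game when every local optimum is global. Björklund, Svensson, and Vorobyov [4] studied this principle for the CLPP, a common generalization of parity, mean payoff, discounted, and simple stochastic games. They showed that it leads to randomized subexponential algorithms. They also asked whether the structure of the CLPP permits a better bound, and in particular a polynomial one [4, Section 8].

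The games just listed have since been solved in polynomial time by the *extremal-prices* search of OpenAI [13]; see [2, 7]. The search uses a property that a general CLPP lacks. In a game, a vector certifying a lower bound remains a certificate when the same amount is subtracted from all its coordinates. The following example shows what can happen instead.

**Two Hidden Directions.** Write constraints as $x_i\le c(x)$, and let $\bar c$ be the linear part of $c$. Fix a vector $z$ and positive vectors $d,d'$. Give each variable one constraint with $c(z)=z_i$, $\bar c(d)\le d_i$, and $\bar c(d')<d'_i$. Now add any constraints for MAX with $c(z)\le z_i$ and $\bar c(d')<d'_i$, and any constraints for his opponent MIN with $c(z)\ge z_i$ and $\bar c(d)\le d_i$. The optimum is $z$ (Section 3.3). Lower certificates slide along $d$ and upper certificates along $d'$. Neither direction is part of the input, their entries may differ by exponential factors, and a pair of nonoptimal strategies may have an expanding matrix.

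Is a known direction necessary for polynomial time? Or is it enough that stability implies optimality?

We show that the latter suffices when it holds in all subsystems (Theorem 2.4). Given a rational instance of this kind and an admissible strategy, we find an optimal strategy in deterministic polynomial time. The hypothesis is used to show that both players have short improvement sequences (Section 3). Such sequences trace a few line segments, and we learn enough about these segments to trap the optimum between them (Sections 5–7). This gives a more general bound in terms of the lengths of the sequences (Theorem 2.6).

Two restrictions should be kept in mind. First, the subexponential analysis of [4] needs stability to imply optimality only after constraints of MAX are deleted. We also need it in one subsystem obtained by deleting constraints of MIN. Second, the iteration bounds of [4] do not depend on the size of the numbers, while our bound is polynomial in their bit length, with a very large exponent.

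**Strategy Improvement and Tarski Fixed Points.** The best analysis we know for the abstract setting of [4] is still subexponential [16]. For arbitrary monotone maps on a grid, a fixed point can now be found in quasipolynomial time [15]. In that generality polynomial time is impossible in the query model [6], and also for explicit circuits under cryptographic assumptions [3]. Theorem 6.2 gives a condition on a monotone map under which these obstacles disappear.

**Novelty.** The recursion in Section 5, with its weighted experts, pivots, and medians, is due to OpenAI [13]. We know it through the accounts in [2, 7], and our analysis follows the outline of Comin [7], including his averaging over pivots. In those works all experts react to prices at the same rate, so prices are found by convex minimization. Our experts also guess the rates, and the convex objective is lost. We replace it by an equilibrium computation (Section 4). To our knowledge, the resulting search theorem and its consequences for the CLPP are new.

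## 2 The Controlled Linear Programming Problem

In this section we recall the problem, allowing infinite values, and state the results.

### 2.1 Terminology and Notation

An instance $S$ has $n$ variables, some of which are *controlled*. Each variable $x_i$ has at least one constraint $x_i\le c(x)$, where $c$ is affine with rational data and its linear part $\bar c$ has nonnegative coefficients. Constraints of controlled variables are *optional* and the others are *compulsory*. The bit length of $S$ is $L$.

A strategy $\sigma$ of MAX selects one constraint for each controlled variable. A strategy $\tau$ of MIN does the same for each uncontrolled variable. Deleting the constraints that a strategy rejects gives the systems $S(\sigma)$, $S(\tau)$, and $S(\sigma,\tau)$. We call $\sigma$ *admissible* if $S(\sigma)$ has a solution in $\mathbb R^n$. For such a strategy put
$$v(\sigma)_i=\sup\{x_i : x\text{ solves }S(\sigma)\}\in\mathbb R\cup\{+\infty\}.$$
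Let $v^*$ be the coordinatewise maximum of these vectors, and call $\sigma$ *optimal* if $v(\sigma)=v^*$. Vector inequalities, $\vee$, $\wedge$, and medians are coordinatewise, and $0\cdot\infty=0$.

Let $F_i(x)$ be the maximum of the right-hand sides for $x_i$ if $x_i$ is controlled, and their minimum otherwise. Then $x\le F(x)$ if and only if $x$ solves some $S(\sigma)$. The map $F^\tau$ is defined in the same way from $S(\tau)$. Both maps are monotone, $F\le F^\tau$, and the coordinates of $F^\tau$ are convex.

**Lemma 2.1** *Let $\sigma$ be admissible.*

1. *For every $t$, some solution of $S(\sigma)$ equals $v(\sigma)$ on its finite coordinates and is at least $t$ on the others.*
2. *If $v(\sigma)_i$ is finite, some constraint of $x_i$ in $S(\sigma)$ has $c(v(\sigma))=v(\sigma)_i$.*
3. *An optimal strategy exists.*

**Proof.** Finite suprema of linear programs are attained, and by monotonicity the solutions of $S(\sigma)$ are closed under $\vee$. This gives 1. If 2 failed, all constraints of $x_i$ would be slack at the solution from 1 for large $t$, and $x_i$ could be increased.

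The set $\{x: x\le F(x)\}$ is also closed under $\vee$. For each integer $t$ it therefore contains a vector equal to $v^*$ on the finite coordinates and at least $t$ elsewhere. One system $S(\sigma^*)$ is solved by these vectors for arbitrarily large $t$, which gives 3. □

Thus an optimal strategy maximizes the objective $\sum_i x_i$ of [4], and the converse holds when $v^*$ is finite.

### 2.2 Switches, Stability, and Subsystems

An optional constraint $x_i\le c(x)$ is *attractive* for an admissible $\sigma$ if $c(v(\sigma))>v(\sigma)_i$. An admissible strategy is *stable* if no constraint is attractive. The next lemma is essentially [4, Theorem 2.4].

**Lemma 2.2** *If $\sigma'$ arises from $\sigma$ by switching to one or more attractive constraints, then $S(\sigma')$ has a solution $x\le v(\sigma)$. Moreover, $v(\sigma')\ge v(\sigma)$ and $v(\sigma')\ne v(\sigma)$. In particular, optimal strategies are stable.*

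**Proof.** For large $t$, the solution in Lemma 2.1(1) satisfies the new constraints strictly. So it solves $S(\sigma')$, and it still does after a switched variable is slightly increased. □

**Definition 2.3** A *subsystem* of $S$ is obtained by deleting optional or compulsory constraints, leaving at least one per variable. We call $S$ *hereditary* if, in every subsystem (including $S$), every stable strategy is optimal.

**Theorem 2.4 (Main Theorem)** *Given a hereditary rational instance $S$ and an admissible strategy $\sigma_0$, the vector $v^*$ and an optimal strategy can be computed in deterministic time polynomial in $L$.*

The hypothesis is a promise, and the algorithm does not test it.

### 2.3 Improvement Sequences

**Definition 2.5** A *MAX sequence* of length $\ell$ is a list $\sigma_0,\dots,\sigma_\ell$ of admissible strategies such that each $S(\sigma_j)$, $j\ge1$, has a solution $x\le v(\sigma_{j-1})$. It is *complete* if $\sigma_\ell$ is optimal.

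A *MIN sequence* of length $\ell$ is any list $\tau_1,\dots,\tau_\ell$. It defines the vectors $w^0=(+\infty,\dots,+\infty)$ and
$$w^j=\sup\{x\in\mathbb R^n : x\le w^{j-1},\ x\le F^{\tau_j}(x)\}.$$
It is *complete* if $w^\ell=v^*$.

By Lemma 2.2, any run of single or multiple attractive switches is a MAX sequence. MIN sequences describe strategy iteration from above, in the spirit of [10], and satisfy $v^*\le w^j\le w^{j-1}$. A complete MIN sequence of length one is an optimal strategy of MIN. Complete sequences can be lengthened by repeating the last entry.

**Theorem 2.6** *Let a rational instance $S$, an admissible $\sigma_0$, and $\ell\ge1$ be given. Suppose there exist a complete MAX sequence starting at $\sigma_0$ and a complete MIN sequence, both of length at most $\ell$. Then $v^*$ can be computed in deterministic time polynomial in $L$ and $\ell$. If $v^*$ is finite, so can an optimal strategy.*

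Both theorems are proved in Section 7.

## 3 Optimal Counterstrategies and Short Improvement Sequences

### 3.1 Existence of an Optimal Counterstrategy

We need a coordinatewise form of [4, Lemma 3.2].

**Lemma 3.1** *For every admissible $\sigma$ there is a $\tau$ such that all solutions of $S(\sigma,\tau)$ are at most $v(\sigma)$.*

**Proof.** Let $v=v(\sigma)$ and $N=\{i:v_i<\infty\}$. Let $S_N$ consist of the constraints of $S(\sigma)$ that mention only variables in $N$. It is solved by $v_N$. If $x_N$ is another solution, take the vector of Lemma 2.1(1) and replace its $N$-part by $x_N\vee v_N$. For large $t$ the result solves $S(\sigma)$. Hence $x_N\le v_N$.

Maximize $\sum_{i\in N}x_i$ subject to $S_N$, and take a basic optimal dual solution. It has at most $|N|$ positive multipliers. In a row $x_j-\bar c(x)$, only $x_j$ can have a positive coefficient. So every $i\in N$ has a constraint with a positive multiplier, and hence exactly one. Let $\tau$ select these constraints, and choose arbitrarily outside $N$.

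The selected constraints imply $\sum_N x_i\le\sum_N v_i$. If $x$ solves $S(\sigma,\tau)$, apply this to $x_N\vee v_N$ to get $x_N\le v_N$. □

### 3.2 When Stability Implies Optimality

The first half of the next proof is the familiar short-path argument for completely unimodal functions.

**Proposition 3.2** *A hereditary instance has a complete MAX sequence of length at most $n$ from every admissible $\sigma_0$, and a complete MIN sequence of length one.*

**Proof.** Fix an optimal $\sigma^*$. Suppose $\sigma_j$ is not optimal. Keep all compulsory constraints, and only those optional ones used by $\sigma_j$ or $\sigma^*$. In this subsystem $\sigma_j$ is not optimal, hence not stable. So some constraint of $\sigma^*$ is attractive. Switching to it gives a strategy $\sigma_{j+1}$ that agrees with $\sigma^*$ on one more variable. This can happen at most $n$ times.

Next apply Lemma 3.1 to $\sigma^*$. In the subsystem $S(\tau)$, the strategy $\sigma^*$ still has value $v^*$ and is therefore stable. So it is optimal there, and $\tau$ alone is a complete MIN sequence. □

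### 3.3 Examples

**Proposition 3.3** *Each of the following conditions makes an instance hereditary.*

1. *Every feasible system $S(\sigma,\tau)$ is bounded above.*
2. *All constraints have the form $x_i\le x_j+w$ or $x_i\le w$, and no cycle has weight zero.*
3. *All constant terms are positive.*

**Proof.** The conditions pass to subsystems. Let $\sigma$ be stable, $v=v(\sigma)$, $N=\{i:v_i<\infty\}$, and $x\le F(x)$. We show that $x\le v$. By stability and Lemma 2.1(2), each $i\in N$ has a constraint with $x_i\le c_i(x)$ and $c_i(v)\le v_i$. It mentions only variables in $N$.

In case 1, $N$ contains all indices, and $d=(x-v)\vee0$ satisfies $d_i\le\bar c_i(d)$. Thus $x+td$ satisfies all the chosen constraints for every $t\ge0$, and so $d=0$.

In case 2, suppose $\max_N(x_i-v_i)>0$. The chosen constraint of a maximizing index is tight at $v$ and leads to another maximizing index. This produces a cycle of weight zero.

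In case 3 we have $v>0$. If $t=\max_N x_i/v_i>1$ is attained at $i$, then $x_i\le c_i(tv)<tc_i(v)\le tv_i$, a contradiction. □

Condition 1 is the strong boundedness of [4], imposed on all feasible pairs of strategies rather than only admissible ones, so that subsystems inherit it. It covers discounted systems. Condition 2 is the setting of [4, Section 4.3].

Theorem 2.6 also covers the example in the introduction, with $\ell=1$. Let $\sigma^*,\tau^*$ select the initial constraints. Then $z-td$ solves $S(\sigma^*)$ for all $t\ge0$, so $\sigma_0,\sigma^*$ is a MAX sequence for any admissible $\sigma_0$. If $x\le F^{\tau^*}(x)$ and $t=\max_i(x_i-z_i)/d'_i>0$, then $x_i<z_i+td'_i$ for every $i$, which is absurd. Hence $w^1=v^*=z$.

## 4 Balancing a Market

The search of Section 5 needs prices at which weighted buyers and sellers almost cancel. Here we show how to find them.

Call $Z:\mathbb R^n\to\mathbb R^n$ *dissipative* if
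$$\langle\zeta,\,Z(u)-Z(u')\rangle\ge0\tag{1}$$
whenever $\zeta\in\{-1,1\}^n$ and $\zeta_i(u'_i-u_i)\ge0$ for all $i$. By averaging, (1) also holds with any $\zeta_i\in[-1,1]$ at the coordinates where $u_i=u'_i$.

**Lemma 4.1** *Let $K,U,T$ be positive integers. Suppose $Z:\mathbb R^n\to[-2,2]^n$ is dissipative and $K$-Lipschitz for the $l_1$-norm, and $u_iZ_i(u)\le0$ whenever $|u_i|\ge U$. Given an oracle for exact rational values of $Z$ at rational points, one can find $u$ with $\|Z(u)\|_1\le1/T$. The time is polynomial in $n$, $T$, $\log K$, $\log U$, and the length of the oracle's answers.*

*The output and all queries lie in $\delta\mathbb Z^n\cap[-8nU,8nU]^n$. Here $\delta$ is a negative power of two of polynomial bit length, depending only on $n,K,U,T$.*

The proof combines probabilistic bisection [12] with recursive regularization [1].

**Proof.** Put $H=\lceil\log_2(2nKUT)\rceil$, $\gamma=1/(10HT)$, and $\rho_k=nU2^{-k}$. We construct grid points $c^0=0,c^1,\dots,c^H$ and the maps
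$$Y^k(u)=Z(u)-\gamma\sum_{j<k}\frac{u-c^j}{\rho_j}.$$
By the Poincaré–Miranda theorem each $Y^k$ has a zero $x^k$, and we may take $x^0\in[-U,U]^n$. We maintain
$$\|x^k-c^k\|_1\le\rho_k.\tag{2}$$
The mesh $\delta$ is chosen so that $n\delta\le\rho_H/8$ and $n\delta(K+H\gamma/\rho_H)\le\gamma/12$.

*Locating the next zero.* For $Y=Y^{k+1}$, inequality (1) strengthens to
$$\langle\zeta,\,Y(u)-Y(u')\rangle\ge\frac{\gamma}{\rho_k}\|u-u'\|_1.\tag{3}$$
By (2), $\|Y(x^k)\|_1\le\gamma$. So (3) gives $\|x^{k+1}-x^k\|_1\le\rho_k$.

Let $B$ be the set of grid points $u$ with $\|u-c^k\|_\infty\le3\rho_k$. It contains a point $\tilde x$ with $\|\tilde x-x^{k+1}\|_1\le n\delta$, and $\|Y(\tilde x)\|_1\le\gamma/12$. For $j<k$ we have $\|c^{j+1}-c^j\|_1\le5\rho_j/2$, and hence $\|c^k-c^j\|_1\le5\rho_j$. It follows that $|Y_i|\le2+8H\gamma\le3$ on $B$.

*Bisection.* For each $i$, keep a probability distribution $\mu_i$ on the $P$ values that the $i$-th coordinate takes in $B$. Initially it is uniform. In one round, let $u_i$ be a median of $\mu_i$, for every $i$. Define $\zeta_i(t)=\operatorname{sign}(t-u_i)$ for $t\ne u_i$, and choose $\zeta_i(u_i)\in[-1,1]$ so that $\zeta_i$ has mean zero under $\mu_i$. With $\lambda=\gamma/(108n)$, update
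$$\mu_i(t)\leftarrow\mu_i(t)\bigl(1+\lambda\zeta_i(t)Y_i(u)\bigr).$$
The result is again a probability distribution. By (3) and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, the sum $\sum_i\ln\mu_i(\tilde x_i)$ grows by at least
$$\lambda\Bigl(\frac{\gamma}{\rho_k}\|u-\tilde x\|_1-\frac{\gamma}{12}\Bigr)-9n\lambda^2=\lambda\gamma\Bigl(\frac{\|u-\tilde x\|_1}{\rho_k}-\frac16\Bigr).$$
This sum starts at $-n\ln P$ and is never positive. After at least $12n\ln P/(\lambda\gamma)$ rounds, the average of $\|u-\tilde x\|_1$ is therefore at most $\rho_k/4$. Let $c^{k+1}$ be the average of the points $u$, rounded to the grid. Its distance from $x^{k+1}$ is at most $\rho_k/4+2n\delta\le\rho_{k+1}$, as (2) requires.

*Output.* We have $\|x^H-c^j\|_1\le3\rho_j$ for all $j$, so $\|Z(x^H)\|_1\le3H\gamma$. Hence
$$\|Z(c^H)\|_1\le3H\gamma+K\rho_H\le1/T.$$

After $s$ rounds, $\mu_i$ is constant on each of $O(s)$ intervals. At the median, the update adds $\lambda Y_i(u)(\mu_i(t<u_i)-\mu_i(t>u_i))$. Thus all updates are linear in $\mu_i$, and bit lengths grow only additively. □

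## 5 Search with Unknown Slopes

### 5.1 Hypotheses and Consistency

Fix an integer $\Lambda\ge2$, and give
$$\Omega=\bigl([1/\Lambda,\Lambda]\times[-\Lambda,\Lambda]\bigr)^n$$
the uniform probability measure. A *hypothesis* is a sign $h\in\{-1,1\}$ together with a point $\omega=(\alpha_i,\beta_i)_i\in\Omega$. Its *surplus* in coordinate $i$ at a *price* $y\in\mathbb R^n$ is
$$s_i(y)=\beta_i-h\alpha_iy_i.$$
The price $y$ *meets* a threshold $t$ if $s_i(y)\le t$ for all $i$.

An oracle returns labels $\operatorname{lab}(y)\in\{-1,1\}^n$. A hypothesis is *consistent* if, at every queried $y$,
$$s_i(y)=\max_js_j(y)>0\quad\Longrightarrow\quad\operatorname{lab}_i(y)=h.$$
In [13] all slopes $\alpha_i$ equal one. In this section we prove

**Theorem 5.1** *Given $n$, $\Lambda$, a positive integer $R$, and the oracle, a deterministic algorithm finds a price $z$ with the following property. For each $h$, the set of $\omega$ for which $(h,\omega)$ is consistent but $z$ does not meet $0$ has measure at most $2^{-R}$. The running time and the lengths of all queries are polynomial in $n$, $\log\Lambda$, and $R$.*

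### 5.2 Experts and Their Bids

Let $D$ be the least odd positive integer with $(4/3)^D>n$. A recursive call at depth $k\le D$ receives a *history* of prices $y^0,\dots,y^{k-1}$.

A *type* is a triple $e=(h,I,\pi)$. Here $h$ is a sign, $I$ is a nonempty set of at most 24 coordinates, and the *pivot* $\pi$ is either $0$ or a pair $(j,p)$ with $0\le j<D$ and $1\le p\le n$. The number $E$ of types is polynomial in $n$. An *expert* consists of a type, a point $\omega\in\Omega$, and a tie-breaker $\xi\in[0,1]$.

An expert with pivot $0$ has threshold $0$. An expert with pivot $(j,p)$ has threshold $\max(0,s_p(y^j))$ if $j<k$. If $j\ge k$, it *sleeps* and makes no bid.

To resolve exact ties with the history, we stretch each historical price into a unit interval. Let $A_i=\{y^0_i,\dots,y^{k-1}_i\}$. Every real $u_i$ can be written uniquely as
$$u_i=y_i+|\{a\in A_i:a<y_i\}|+\theta_i,$$
where $\theta_i\in[0,1]$, and $\theta_i=0$ unless $y_i\in A_i$. This defines a price $y=y(u)$. Each $y_i$ is a nondecreasing 1-Lipschitz function of $u_i$.

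For an awake expert with threshold $t$, a coordinate $i\in I$ is *eligible* at $u$ if
$$s_i(y)>t,\qquad\text{or}\qquad s_i(y)=t>0\ \text{ and }\ h(\xi-\theta_i)>0.$$
The expert *bids* on the eligible coordinate of largest surplus, preferring the least index. If none is eligible, it abstains.

Given positive weights $W(e,\omega,\xi)$, the *total weight* is $\sum_e\iint W\,d\omega\,d\xi$. The *excess demand* is
$$Z_i(u)=\sum_{e=(h,I,\pi)}h\iint W(e,\omega,\xi)\,\mathbf 1[\text{the expert bids on $i$ at }u]\,d\omega\,d\xi.$$

**Lemma 5.2** *Suppose the total weight is at most $2$ and $\sum_eW\le2^T$ everywhere. Then $Z$ satisfies the assumptions of Lemma 4.1 with $K=2^{T+5}$ and $U=\Lambda^2+D$.*

**Proof.** Clearly $|Z_i|\le2$. If $hu_i\ge U$, then $hy_i\ge\Lambda^2$ and $s_i(y)\le0$. So no expert of sign $h$ bids on $i$, which gives the boundary condition.

We verify (1) for a single expert with $h=1$; the other sign is symmetric. Let $J=\{i:\zeta_i=1\}$, so that $u\le u'$ on $J$ and $u\ge u'$ elsewhere. Lowering a coordinate preserves its eligibility and does not lower its surplus. Raising a coordinate cannot make it eligible or raise its surplus. Since ties follow a fixed order, a bid in $J$ at $u'$ forces a bid in $J$ at $u$. Likewise, a bid outside $J$ at $u$ forces a bid outside $J$ at $u'$. These two facts give (1).

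Now change $u_i$ by $\varepsilon>0$. The bid changes only if the eligibility of $i$ changes, or if one of at most 23 comparisons of $s_i$ with another surplus changes. A comparison of $s_i(y)$ with a quantity independent of $\beta_i$ changes only for $\beta_i$ in an interval of length $\Lambda\varepsilon$. This has probability at most $\varepsilon/2$.

The only other comparison arises from a pivot $(j,i)$. In that case $i$ is eligible exactly when $s_i(y)>0$ and $h(\hat u+\xi-u_i)>0$, where $\hat u$ is the left end of the interval representing $y^j_i$. The second test changes with probability at most $\varepsilon$.

So the bid of each type changes on a set of measure at most $13\varepsilon$. Hence $Z$ changes by at most $26\cdot2^T\varepsilon$ in the $l_1$-norm. □

### 5.3 The Algorithm

Let $r=2^{61}+1$, let $r_0$ be the least odd integer at least $48(R+\lceil\log_2(2E)\rceil)$, and let $T=r_0r^D$. Since $D=O(\log n)$, the number $T$ is polynomial. The root call has an empty history and $W\equiv1/E$. The price it returns is $z$.

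**Algorithm 1:** SEARCH$(y^0,\dots,y^{k-1};W)$

1. If $k=D$, return the median of the history and $W$.
2. Repeat the following *probe* $r$ times, or $r_0$ times if $k=0$.
   - (a) Use Lemma 4.1 to find $u$ with $\|Z(u)\|_1\le1/T$. Put $y=y(u)$.
   - (b) Let $(x,W')=$ SEARCH$(y^0,\dots,y^{k-1},y;\,W/64)$.
   - (c) Put $\varphi_i=\operatorname{sign}(x_i-y_i)$ if $x_i\ne y_i$, and $\varphi_i=\operatorname{lab}_i(x)$ otherwise.
   - (d) Give each expert the gain $g=h\varphi_i$ if it bids on $i$ at $u$, and $g=0$ if it makes no bid.
   - (e) Replace $W$ by $\frac{63}{64}(1+g/2)W+W'$.
3. Return the median of the prices $x$ and the current $W$.

**Lemma 5.3** *The total weight never exceeds $2$, and the algorithm runs in polynomial time.*

**Proof.** There are at most $T$ probes in all. At any moment, add the weights of the innermost call to the shares $\frac{63}{64}W$ retained by its ancestors. This sum changes only in step (e). Its total then grows by $\frac{63}{128}\langle\varphi,Z(u)\rangle\le1/T$, and its value at any expert grows by a factor of at most $3/2$. By induction, Lemma 5.2 applies at every probe.

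All uses of Lemma 4.1 have the same parameters. So all prices lie on one dyadic grid and have polynomial bit length.

The bids of a fixed type depend on at most 51 real parameters: $\xi$ and the pairs $(\alpha_i,\beta_i)$ for $I$ and the pivot. Each bid is determined by a constant number of comparisons that are *linear* in these parameters. The weights and the bids at a given $u$ are therefore constant on the cells of an arrangement of $O(T)$ rational hyperplanes in fixed dimension.

Such an arrangement can be constructed and triangulated in polynomial time [9], which gives the exact volumes of its cells. The weight on a cell is found by replaying the updates and has polynomial bit length. Hence $Z(u)$ can be evaluated exactly in polynomial time. □

### 5.4 Correctness

Fix a run, a consistent hypothesis $(h,\omega)$, and any $\xi$. Each type of sign $h$ now specifies one expert. We show that if $z$ does not meet $0$, one of these experts ends with a very large weight.

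**Lemma 5.4** *In a probe, suppose $x$ meets $t$, $s_i(y)\ge t$, and $s_i(y)>0$. Then $\varphi_i=h$.*

**Proof.** We have $s_i(x)\le s_i(y)$, so $h(x_i-y_i)\ge0$. If $x_i\ne y_i$ we are done. Otherwise $s_i(x)=t>0$ is a largest surplus at $x$, and consistency applies. □

For the analysis only, we attach *states* to calls. A state $(m,\pi)$ consists of a probability distribution $m$ on the coordinates and a pivot $\pi$ that is awake at the call. Its threshold $t$ is that of $\pi$. The root has one state, with $m$ uniform and $\pi=0$.

Consider a state at depth $k$ and a probe with price $y$. List the coordinates as $i_1,\dots,i_n$ by nonincreasing surplus at $y$, and put $m_q=m(i_1)+\dots+m(i_q)$, with $m_0=0$. Define
$$Q=\{i_q:m_q\le\tfrac16\},\qquad P=\{i_q:m_{q-1}\le\tfrac16,\ m_q\ge\tfrac1{12}\}.$$
Then $m(P)\ge1/12$. For every $p\in P$,
$$\{i:s_i(y)>s_p(y)\}\subseteq Q,\qquad m\{i:s_i(y)\ge s_p(y)\}\ge\tfrac1{12}.\tag{4}$$

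Obtain $m'$ by multiplying $m$ by 4 on $Q$ and normalizing. The normalizing divisor lies in $[1,3/2]$, so $m'\le4m$. For each $p\in P$, the child call receives the state $(m',\pi_p)$, where $\pi_p=(k,p)$ if $s_p(y)>t$, and $\pi_p=\pi$ otherwise. Its threshold is $t_p=\max(t,s_p(y))$.

**Lemma 5.5** *The price returned at depth $D$ meets the threshold of every state of that call.*

**Proof.** Otherwise some coordinate $i$ has surplus above this threshold at more than half of the prices in the history. Thresholds do not decrease along the sequence of states from the root. By (4), $i$ was in $Q$ at each of those depths. Its final mass is at least $\frac1n4^{D/2}(2/3)^D>1$, which is impossible. □

A state $(m,\pi)$ at depth $k$ defines a measure $\nu$ on types of sign $h$. Let $\hat m(I)$ be the probability that 24 independent samples from $m$ form the set $I$. Put
$$\nu(h,I,\pi)=\hat m(I),\qquad\nu(h,I,(j,p))=2^{k-j}\,\hat m(I)\,m(p)\quad(k\le j<D),$$
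and let $\nu$ vanish elsewhere. Its total mass is at most 3. The types in the second group sleep at depth $k$.

Let $\nu_p$ be the measure of the child state $(m',\pi_p)$. Then
$$\sum_{p\in P}\frac{m(p)}{m(P)}\,\nu_p\le12\cdot4^{24}\,\nu.\tag{5}$$
Indeed, $\hat m'\le4^{24}\hat m$. The remaining factor is at most 1 for the pivot $\pi$, at most 12 for pivots of depth $k$, and at most 8 for deeper pivots.

**Lemma 5.6** *Suppose a call at depth less than $D$ makes $r'$ probes and multiplies the weight of expert $e$ by $\Pi(e)$ overall. If its output does not meet the threshold $t$ of a state with measure $\nu$, then*
$$\sum_e\nu(e)\log_2\Pi(e)\ge r'/16.$$

**Proof.** We use downward induction on the depth. A probe multiplies the weight of $e$ by
$$f(e)=\tfrac{63}{64}(1+g(e)/2)+\tfrac1{64}\Pi'(e),$$where $\Pi'$ is the multiplier of the child call. Put $\Gamma=\sum_e\nu(e)\log_2f(e)$. There are three cases.

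1. *The child's price $x$ meets $t$.* By Lemma 5.4, every expert in the support of $\nu$ has $g\ge0$. Hence $\Gamma\ge3\log_2(63/64)\ge-1/8$.

2. *It does not meet $t$, but meets $t_p$ for some $p\in P$.* Then $t_p=s_p(y)>t\ge0$. Consider an expert with pivot $\pi$ whose set $I$ contains a coordinate of surplus at least $t_p$. It bids on such a coordinate, and so has $g=1$ by Lemma 5.4. By (4), these experts have mass at least $1-(11/12)^{24}\ge7/8$. Therefore
$$\Gamma\ge-\tfrac18+\tfrac78\log_2\tfrac32-\tfrac18\ge\tfrac14.$$

3. *It meets no $t_p$.* By Lemma 5.5, the child has depth less than $D$. By induction, $\sum_e\nu_p(e)\log_2\Pi'(e)\ge2^{57}$ for every $p\in P$. Replace $\Pi'$ by $\max(1,\Pi')$, so that all terms are nonnegative, and apply (5). This gives
$$\sum_e\nu(e)\log_2\max(1,\Pi'(e))\ge\frac{2^{57}}{12\cdot4^{24}}>42.$$
Since $f\ge\max(1,\Pi')/64$, we get $\Gamma\ge42-18\ge1/4$.

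The output is a median, and each $s_i$ is a monotone function of one coordinate. If the output does not meet $t$, more than half of the probes therefore fall under case 2 or 3. Summing over the probes gives at least $\frac{r'}2(\frac14-\frac18)=r'/16$. □

**Proof of Theorem 5.1.** Suppose $(h,\omega)$ is consistent and $z$ does not meet $0$. Apply Lemma 5.6 at the root. For every $\xi$, some type ends with weight at least $2^{r_0/48}/E\ge2^{R+1}$ at $(\omega,\xi)$. The final total weight is at most 2, so Markov's inequality bounds the measure of these $\omega$ by $2^{-R}$. Lemma 5.3 gives the running time. □

## 6 Separating Ascents from Descents

In this section $G:\mathbb R^n\to\mathbb R^n$ is any monotone map that is $K$-Lipschitz in the maximum norm and can be evaluated exactly on rational points in polynomial time. We are given the positive integers $K,M$ and a rational $\eta\in(0,1]$. Let $C=[-M,M]^n$.

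**Definition 6.1** For $x,x'\in C$, write $x\nearrow x'$ (an *ascent*) if some $p\in C$ with $p\le x\wedge x'$ has the following property:
$$G_i(z)\ge z_i+\eta\quad\text{for all $z$ on the segment from $p$ to $x'$ and all $i$ with }x'_i>x_i.$$
Write $y\searrow y'$ (a *descent*) if $y,y'\in C$ and some $p\in C$ with $p\ge y\vee y'$ has the symmetric property:
$$G_i(z)\le z_i-\eta\quad\text{for all $z$ on the segment from $p$ to $y'$ and all $i$ with }y'_i<y_i.$$

**Theorem 6.2** *Given rational $a\le b$ in $C$ and $k\ge1$, one can compute a point $z$ such that $x^k\le z\le y^k$ for every pair of chains*
$$a=x^0\nearrow\dots\nearrow x^k,\qquad b=y^0\searrow\dots\searrow y^k$$
*with all $x^j\le b$ and all $y^j\ge a$. The algorithm is deterministic. Its time is polynomial in $n$, $k$, and the bit lengths of $a,b,K,M,\eta$.*

### 6.1 One Segment

**Lemma 6.3** *Given rational $a\le b$ in $C$, one can compute in polynomial time a point $z$ with $a\le z\le b$ such that:*

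1. *$z\ge x'$ whenever $x\nearrow x'$, $x\le a$, and $x'\le b$;*
2. *$z\le y'$ whenever $y\searrow y'$, $y\ge b$, and $y'\ge a$.*

**Proof.** Let $\kappa=\eta/(6(K+1))$ and $\Lambda=\lceil3M/\kappa\rceil$. Define
$$\operatorname{lab}_i(u)=\begin{cases}1&\text{if }u_i<a_i-\kappa,\\-1&\text{if }u_i>b_i+\kappa,\\\operatorname{sign}(G_i(u)-u_i)&\text{otherwise,}\end{cases}$$
with $\operatorname{sign}0=1$. Choose $R$ of polynomial size with
$$2^{-R}<\bigl(\kappa^2/(54M^3\Lambda^2)\bigr)^n.\tag{6}$$
Let $z'$ be the output of Theorem 5.1, and return $z=a\vee(z'\wedge b)$. We prove 1. Statement 2 follows by reflection, using $h=-1$.

*A set of hypotheses.* Let $p$ witness $x\nearrow x'$. Call $i$ *active* if $x'_i>x_i$. Consider all pairs of vectors $\tilde p,\tilde q$ with
$$\tilde p_i\in[p_i-5\kappa,\,p_i-4\kappa],\qquad\tilde q_i\in\begin{cases}[x'_i,\,x'_i+\kappa]&\text{if $i$ is active,}\\ [x'_i-3\kappa,\,x'_i-2\kappa]&\text{otherwise.}\end{cases}$$
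Then $d=\tilde q-\tilde p$ satisfies $\kappa\le d_i\le3M$. Put $h=1$, $\alpha_i=1/d_i$, and $\beta_i=\tilde q_i/d_i$. This defines a point of $\Omega$, with surplus $s_i(u)=(\tilde q_i-u_i)/d_i$.

The map $(\tilde p_i,\tilde q_i)\mapsto(\alpha_i,\beta_i)$ is injective and has Jacobian $d_i^{-3}$. Each factor of $\Omega$ has area at most $2\Lambda^2$. So the measure of these hypotheses is at least the right-hand side of (6).

*Each of them is consistent.* Suppose $s=s_i(u)=\max_js_j(u)>0$. Then $u_i<\tilde q_i\le b_i+\kappa$. If $u_i<a_i-\kappa$, the label is 1. Otherwise $u_i\ge x_i-\kappa$, which forces $i$ to be active and $s<1$.

The point $q=\tilde q-sd$ satisfies $q\le u$ and $q_i=u_i$. It lies within $5\kappa$ of the segment from $p$ to $x'$. Hence
$$G_i(u)\ge G_i(q)\ge q_i+\eta-5\kappa(K+1)>u_i,$$
and the label is again 1.

By Theorem 5.1, $z'$ meets $0$ for one of these hypotheses, that is, $z'\ge\tilde q$. Since $x'\le b$, we get $z_i\ge x'_i$ for active $i$. For the other coordinates, $z_i\ge a_i\ge x_i\ge x'_i$. □

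### 6.2 Many Segments

**Proof of Theorem 6.2.** We compute points $z^{i,j}$, for $0\le i,j\le k$, such that
$$x^0\vee\dots\vee x^i\le z^{i,j}\le y^0\wedge\dots\wedge y^j.\tag{7}$$
Take $z^{0,j}=a$ for all $j$, and $z^{i,0}=b$ for $i\ge1$. For $i,j\ge1$ let
$$a'=z^{i-1,j}\wedge z^{i,j-1},\qquad b'=z^{i-1,j}\vee z^{i,j-1}.$$
By induction, $a'$ satisfies (7) for $(i-1,j)$ and $b'$ satisfies it for $(i,j-1)$. Apply Lemma 6.3 to $a',b'$. Its output lies between them, above $x^i$, and below $y^j$. It therefore serves as $z^{i,j}$.

The construction does not depend on the chains and makes $k^2$ calls. Every coordinate it produces comes from $a$, from $b$, or from an output of Theorem 5.1 with the same parameters. So bit lengths remain polynomial. □

## 7 Polynomial Time Solvability

We now turn improvement sequences into ascents and descents for the map $G=F+\eta\mathbf 1$, with $\eta$ small.

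### 7.1 A Strategy of MIN Gives a Short Descent

The next lemma uses a growing set of tight coordinates, as in Chandrasekaran's method for complementarity problems [5].

**Lemma 7.1** *Let $H=F^\tau+2\eta\mathbf 1$. Let $a\le b$ be points of $C$ with $a\le H(a)$. Then there is a greatest $z\le b$ with $z\le H(z)$, and $z\ge a$. It is reached from $b$ by at most $n$ descents, through points that are all at least $z$.*

**Proof.** The set $\{x:a\le x\le b,\ x\le H(x)\}$ is nonempty, compact, and closed under $\vee$. Its greatest element is the required $z$.

For a set $I$ of coordinates let
$$P(I)=\{y: z\le y\le b,\ \ y_i=b_i\ (i\notin I),\ \ H_i(y)\le y_i\ (i\in I)\}.$$
This set is compact, convex, and closed under $\wedge$. Start with $I_0=\emptyset$ and $y^0=b$. Given the least element $y^j$ of $P(I_j)$, put
$$I_{j+1}=\{i:H_i(y^j)\le y^j_i\}\supseteq I_j.$$
Then $y^j\in P(I_{j+1})$, so this set has a least element $y^{j+1}\le y^j$. The segment between the two lies in $P(I_{j+1})$, and only coordinates in $I_{j+1}$ move. Since $G\le H-\eta\mathbf 1$, we have $y^j\searrow y^{j+1}$.

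For some $j\le n$ we get $I_{j+1}=I_j$. Then $H_i(y^j)>y^j_i$ outside $I_j$. Inside $I_j$ equality holds, since otherwise lowering $y^j_i$ to $H_i(y^j)\ge H_i(z)\ge z_i$ would give a smaller element of $P(I_j)$. So $y^j\le H(y^j)$, and hence $y^j=z$. □

### 7.2 Notes on Precision

Say that a list of rationals has *height* at most $B\ge1$ if its absolute values and some common denominator are at most $B$. Consider any linear system made of constraints of $S$ and of upper or lower bounds on single variables, where the bounds have height at most $B$.

By Cramer's rule, Farkas' lemma, and Hoffman's error bound [11, 14], one can compute an integer $\Delta\ge4$, of bit length polynomial in $L$, with the following properties for all such systems.

**(P1)** A feasible system has a solution of height at most $\Delta B$. The solution can be chosen to maximize any given sum of distinct variables that is bounded above.

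**(P2)** If a vector violates each inequality by at most $\varepsilon<1/(\Delta B)$, then the system has a solution within $\Delta\varepsilon$ of that vector in the maximum norm.

By (P1) and Lemma 2.1, the finite part of every $v(\sigma)$ has height at most $\Delta$.

In a MIN sequence, the finite part of $w^j$ has height at most $\Delta^j$. Indeed, as in Lemma 2.1(3), there is a single $\sigma$ for which $w^j$ is the supremum of the solutions of $S(\sigma,\tau_j)$ below $w^{j-1}$. The claim follows from (P1) by induction.

### 7.3 Proofs of the Main Results

**Proof of Theorem 2.6.** Assume both sequences have length exactly $\ell$. Put
$$M=2\Delta^3,\qquad\eta=\Delta^{-2\ell-3},\qquad G=F+\eta\mathbf 1.$$
Any positive integer bounding the coefficient sums of the constraints is a Lipschitz constant for $G$.

*The ascent.* By (P1), for $j\ge1$ the system $S(\sigma_j)$ has a solution $p^j\le v(\sigma_{j-1})$ with $\|p^j\|_\infty\le\Delta^2$. For $j\ge0$ it also has a solution $x^j\in C$ that equals $v(\sigma_j)$ on the finite coordinates and is at least $2\Delta^2$ on the others.

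Thus $p^j\le x^{j-1}\wedge x^j$. The segment from $p^j$ to $x^j$ consists of solutions of $S(\sigma_j)$, so $G(x)\ge x+\eta\mathbf 1$ along it. Hence $x^{j-1}\nearrow x^j$. The algorithm computes only $a=x^0$, by linear programming.

*The descent.* Let $b=z^0=M\mathbf 1$. Let $z^j$ be the greatest vector below $z^{j-1}$ satisfying $x\le F^{\tau_j}(x)+2\eta\mathbf 1$. Since $a\le F(a)$, Lemma 7.1 shows that these vectors exist. It also shows that $z^\ell$ is reached from $b$ by at most $n\ell$ descents, all staying above $a$. We claim that
$$z^j\le w^j+2\eta\Delta^j\mathbf 1.\tag{8}$$
This is trivial for $j=0$. For the inductive step, let $\sigma$ select the largest optional right-hand sides at $z^j$. Then $z^j$ violates the system consisting of $S(\sigma,\tau_j)$ and $x\le w^{j-1}$ by at most $2\eta\Delta^{j-1}<\Delta^{-j}$. By (P2), it lies within $2\eta\Delta^j$ of a solution. That solution is at most $w^j$, which proves (8).

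*The algorithm.* Apply Theorem 6.2 with $k=n\ell$. Chains may be padded by repeating a point. The output satisfies $x^\ell\le z\le z^\ell$.

If $v^*_i$ is infinite, then $z_i\ge2\Delta^2$. If it is finite, then $|v_i^*|\le\Delta$, and by (8),
$$0\le z_i-v^*_i\le2\eta\Delta^\ell<\frac1{2\Delta^2}.$$
So we can distinguish the two cases. In the second, $v^*_i$ is the unique rational of denominator at most $\Delta$ that is this close to $z_i$, and continued fractions recover it [14].

If $v^*$ is finite, then $v^*\le F(v^*)$. Selecting a largest right-hand side at $v^*$ for each controlled variable gives an optimal strategy. □

**Proof of Theorem 2.4.** By Proposition 3.2, Theorem 2.6 applies with $\ell=n$ and yields $v^*$. It applies equally to every subsystem obtained by deleting optional constraints outside $\sigma_0$.

Go through these constraints once, and delete each one whose removal leaves the optimal value vector unchanged. Every surviving optional constraint outside $\sigma_0$ must belong to every optimal strategy of the final subsystem. Selecting these constraints, and following $\sigma_0$ at the other controlled variables, therefore gives a strategy of value $v^*$. □

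## 8 Conclusions

For rational instances with a given admissible strategy, the existence of polynomially long improvement sequences for both players is enough to compute the optimal values in polynomial time. We close with three questions.

1. Can the assumption on MIN be dropped from Theorem 2.6? This would cover instances in which stability is known to imply optimality only after optional constraints are deleted.

2. Can Theorem 2.4 be made strongly polynomial? Our search spends time on each bit of the hidden segments.

3. The experts of Section 5 form a two-sided market with nontransferable utilities, like those of Demange and Gale [8]. Can algorithms for such markets replace the hyperplane arrangements and give a moderate exponent?

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In *NeurIPS*, 2018.

[2] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

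[3] E. Batziou, J. Fearnley, A. Hollender, and R. Savani. No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail. arXiv:2611.27977, 2026.

[4] H. Björklund, O. Svensson, and S. Vorobyov. Controlled linear programming for infinite games. Technical Report DIMACS-2005-13, 2005.

[5] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, 7:263–268, 1970.

[6] X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

[7] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[8] G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 53:873–888, 1985.

[9] H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer, 1987.

[10] T. M. Gawlitza and H. Seidl. Solving systems of rational equations through strategy iteration. *ACM Transactions on Programming Languages and Systems*, 33(3), 2011.

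[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[12] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

[13] OpenAI. Preprint on strongly polynomial linear programming and the extremal-prices search, 2026. Theorems 2, 8, 11 and Section 6, as described in [2, 7].

[14] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[15] Tarski fixed points in quasipolynomial time. arXiv:2612.38252, 2026.

[16] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
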